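# Optimal Convergence Rates for Averages of LRP-β Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast averages of LRP-β attribution maps over photometric augmentations can converge with constants that do not depend on the network weights. Binder, Takmil-Homayouni and Dogan proved an error bound of order $(2+2\beta)^n/\sqrt m$ for $n$ layers and $m$ independent augmentations. We consider all weighted averages whose coefficients and augmentations are chosen independently of the weights, including stratified and quasi-Monte Carlo schemes. For ReLU networks of width $N\ge n+3$ and a non-degenerate, piecewise affine augmentation with $k$ parameters, the optimal worst-case error has order

$$\frac{(1+2\beta)^n}{\sqrt m}\,\min\left\{1,\sqrt{\frac{N^{n-1}}{m^{1/k}}}\right\}.$$

Thus a rate faster than $m^{-1/2}$ is possible with weight-independent constants, but it begins only at $m\asymp N^{k(n-1)}$. Below this threshold we also find the exact leading constant. The lower bounds hold even among networks that all compute the same function. Finally, we bound the error of $\ell_2$-normalized averages, a case left open by Binder et al., and show that this bound has the correct order for every $\beta>0$.

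## 1 Introduction

In medical imaging, predictions are often averaged over several color augmentations of a test image. Explaining such a prediction calls for the corresponding average of attribution maps. Each term costs a forward and a backward pass, so the number of terms needed matters.

For Layer-wise relevance propagation (LRP) [2], Binder, Takmil-Homayouni and Dogan [1] showed that this number can be bounded without reference to the weights. For $\beta>0$, each component of an LRP-β map lies in an interval of length $2^{n-1}(1+2\beta)(1+\beta)^{n-1}$, and Hoeffding's inequality gives the rate $m^{-1/2}$. Photometric augmentations have only a few parameters, however, and in low dimension independent sampling is usually a poor way to integrate. It is therefore unclear whether the constant or the rate is necessary.

- We bound the total variation of LRP-β maps independently of the weights. This gives the rate $m^{-1/2-1/(2k)}$ for stratified augmentation. We prove a matching lower bound for all averaging schemes, jointly in sample size, width, depth and $\beta$ (Theorem 5).
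- We show that the optimal error is $(1-o(1))(1+2\beta)^n/(2+2\sqrt m)$ for sample sizes below a threshold that is exponential in the depth. In this range no scheme gains even a constant factor over independent sampling (Theorem 7).
- We prove a weight-independent bound for $\ell_2$-normalized averages and show that it is sharp in order. No such bound exists for the gradient (Theorem 9).

## 2 Related Work

Averaging over perturbed inputs underlies SmoothGrad [3] and SmoothLRP [4]. An $m^{-1/2}$ bound for SmoothGrad appears in [5]. The closest work is [1], whose setting we adopt. We know of no earlier lower bound, or faster rate, for averages of LRP maps. Products of LRP matrices are studied in [6], and the behavior of LRP across ReLU kinks in [7]. That equivalent networks can have different LRP maps was observed in [8].

Lower bounds for integrating the function computed by a network are given in [9] and, conditionally, in [10]. They do not apply here, since our hard networks compute the zero function.

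Several of our tools are classical. Stratified sampling on a grid was analyzed by Haber [11]. The exponent $1/2+1/(2k)$ and the Fourier method for lower bounds come from geometric discrepancy theory [12]. The factor $1/(1+\sqrt m)$ occurs in the minimax results of Hodges and Lehmann [13] and Mathé [14], for classes without a complexity constraint. The folding construction and the count of linear pieces follow [15, 16].

## 3 The problem setup: Averaging schemes considered

Fix an image $x\in\mathbb R^d$, whose coordinates we call pixels. Let $X(c)=T_c(x)$ be its augmentation with parameter $c$, uniform on $[0,1]^k$. The target is

$$\bar A(f)=E_c\,A(f,X(c)).$$

### 3.1 Base quantities and Notation

We consider networks $f=g^{(n)}\circ\sigma\circ\dots\circ\sigma\circ g^{(1)}$, where $g^{(l)}$ is affine with $N_l$ outputs. Weights and biases are arbitrary, and $\sigma$ is the ReLU unless stated otherwise. We assume $n\ge3$ and $N_l\ge5$ for $l<n$.

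**LRP-β.** Input $z_b$ makes the *contribution* $y_{ab}=w_{ab}z_b$ to neuron $a$. Column $a$ of the matrix $M_l$ of layer $l$ has the entries

$$(1+\beta)\frac{(y_{ab})_+}{\sum_{b'}(y_{ab'})_+}-\beta\frac{(y_{ab})_-}{\sum_{b'}(y_{ab'})_-},\qquad\beta\ge0. \tag{1}$$

The attribution map is $A(f,X)=M_1\cdots M_nq$, for a probability vector $q$ on the outputs. As in [1], biases enter only the forward pass.

We read $0/0$ as $0$. If every neuron has contributions of both signs, this convention is not needed, and relevance is conserved: $\sum_bA_b=1$.

**Constants.** Let $J_l$ be the largest even integer that is at most $N_l-3$. Put

$$\rho=1+2\beta,\qquad L=\rho^n,\qquad V=\prod_{l<n}(N_l+1),\qquad J=\frac12\prod_{l<n}J_l .$$

If all hidden widths are at least $n+3$, then $(N_l+1)/J_l\le1+5/(n-1)$, and hence

$$J\le V\le2e^5J. \tag{2}$$

**Definition 1 (Averaging scheme).** An averaging scheme is an estimator

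$$\hat A(f)=\lambda_0+\sum_{i=1}^m\lambda_iA(f,X(c_i)).$$

The parameters $c_i\in[0,1]^k$, the coefficients $\lambda_i\in\mathbb R$ and the offset $\lambda_0\in\mathbb R^d$ may have any joint distribution. It may depend on $x$, $T$, $\beta$ and the architecture, but not on the weights and biases. The optimal error is

$$\mathcal E_m=\inf_{\hat A}\ \sup_f\ \max_b\ \big(E|\hat A_b(f)-\bar A_b(f)|^2\big)^{1/2}.$$

This covers independent, antithetic, stratified and quasi-Monte Carlo sampling, as well as quadrature rules with negative coefficients.

### 3.2 Assumptions on the augmentation

The first assumption is used for the faster rate, and the second for the lower bounds.

- **(A1)** Every axis-parallel segment in $[0,1]^k$ splits into at most $K$ open intervals and their endpoints, such that on each interval $X$ is affine and every pixel has constant sign.
- **(A2)** All augmented images lie in $\mathcal X=\{X\in[-1,1]^d:X_1,X_2>0\}$. Some affine function $Y$ of the pixels $X_3,\dots,X_d$ maps them into $[0,1]^k$, and the law $\nu$ of $Y(X(c))$ has a nonzero absolutely continuous part.

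Independent uniform gains on the three color channels give $k=3$, $K=1$ and $Y=c$, for a suitably scaled positive image. Brightness, contrast and saturation changes with clipping also satisfy (A1). The condition on $\nu$ holds whenever $c\mapsto(X_3,\dots,X_d)$ is continuously differentiable with rank $k$ near one point.

## 4 Analysis of Value Ranges and Total Variation

We start with an elementary sharpening of [1, Lemma 7].

**Lemma 2 (Value bound).** For any activation function, the positive entries of $A$ sum to at most $(L+1)/2$, and the negative entries sum to at least $-(L-1)/2$. In particular,

$$|A_b-\tfrac12|\le\tfrac L2,\qquad\|A\|_2^2\le\tfrac12(L^2+1).$$

*Proof.* A column of (1) has positive mass at most $1+\beta$ and negative mass at most $\beta$. So one layer maps the pair $p$ of positive and negative masses to a pair bounded entrywise by $Hp$, where

$$H=\begin{pmatrix}1+\beta&\beta\\ \beta&1+\beta\end{pmatrix}.$$

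Finally, $H^n(1,0)^\top=\frac12(L+1,L-1)^\top$. ∎

A faster rate needs regularity as well. The map $A$ has no weight-independent Lipschitz constant, because the denominators in (1) can be arbitrarily small. Its variation can nevertheless be bounded.

**Lemma 3 (Variation bound).** Under (A1), the total $\ell_1$-variation of $c\mapsto A(f,X(c))$ along any axis-parallel segment is at most $12KVL$, for all weights.

The proof is in Appendix A.1. The next lemma shows that one network can exhaust the value range and oscillate across it $J$ times.

**Lemma 4 (Networks attaining the bounds).** There is a function $\psi:\mathbb R\to\{-1,1\}$ that equals $1$ outside $[0,J]$, equals $\operatorname{sgn}\cos(\pi t)$ on $[0,J]$ except at half-integers, and has the following property. For every affine function $t(X)$ of $X_3,\dots,X_d$ and each $\varepsilon\in\{-1,1\}$, there are networks $f_\delta$ of the given architecture, defined for small $\delta>0$, such that for all $X\in\mathcal X$:

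1. $f_\delta(X)=0$;
2. every neuron has contributions of both signs;
3. $\lim_{\delta\to0}A_1(f_\delta,X)=\frac12+\frac L2\,\varepsilon\,\psi(t(X))$.

The proof is in Appendix A.2. Most neurons compute an oscillating signal in the forward pass and receive almost no relevance. This signal decides which of two chains of neurons receives the positive relevance. The chains then amplify the decision by $\rho$ per layer in the backward pass.

## 5 Analysis of Convergence Speed for LRP-β

**Theorem 5 (Optimal rate).** Assume (A1) and (A2). There are constants $C_1>0$, depending only on $\nu$, and $C_2$, depending only on $k$ and $K$, such that for all $m\ge1$ and $\beta\ge0$,

$$C_1\frac L{\sqrt m}\min\left\{1,\sqrt{\frac J{m^{1/k}}}\right\}\ \le\ \mathcal E_m\ \le\ C_2\frac L{\sqrt m}\min\left\{1,\sqrt{\frac V{m^{1/k}}}\right\}.$$

The upper bound is attained by independent or stratified sampling. It also holds for the Euclidean error of the whole map.

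The proof is in Appendix A.3. When the hidden widths are at least $n+3$, the two sides agree up to a constant by (2). The sample size that is necessary and sufficient for error $t\le L$ then has order

$$\min\left\{\frac{L^2}{t^2},\ \Big(\frac{VL^2}{t^2}\Big)^{k/(k+1)}\right\}.$$

In the first regime we can identify the constant. To allow coefficients of either sign, we use the following inequality.

**Known Result 6 (Vybíral [17, Theorem 7]).** Let $\omega',\omega''$ be i.i.d. random vectors in $\mathbb R^k$. For all $y_1,\dots,y_m\in\mathbb R^k$ and all scalars $\lambda_1,\dots,\lambda_m$,

$$E\Big|\sum_{i=1}^m\lambda_ie^{\mathrm i(\omega'-\omega'')\cdot y_i}\Big|^2\ge\frac1m\Big|\sum_{i=1}^m\lambda_i\Big|^2 .$$

**Theorem 7 (Optimal constant).** Assume (A2) and $J>2$. Suppose that $\nu$ has a density $p$ with $\Gamma=\int p^2<\infty$, and put $m_*=\Gamma^{-1}\big(\frac{J-2}{2k}\big)^k$. Then

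$$\Big(1-\sqrt{\frac m{m_*}}\Big)\frac{L}{2(1+\sqrt m)}\ \le\ \mathcal E_m\ \le\ \frac{L}{2(1+\sqrt m)} .$$

The upper bound is attained by an average of independent samples, slightly shrunk towards $1/2$.

The proof is in Appendix A.4. For example, take three hidden layers of width 64 and three channel gains. Then $J=108000$, $\Gamma=1$ and $m_*>5.8\cdot10^{12}$. For $m\le5\cdot10^8$, no scheme improves on the upper bound by one percent.

**Corollary 8 (Smooth activations).** Let $\sigma$ be GELU, SiLU or softplus. Theorem 7 and the lower bound of Theorem 5 hold unchanged. The upper bound of Theorem 5 holds with $V$ replaced by a finite number depending only on $\sigma$, $d$ and the layer sizes. In particular, the optimal exponent is again $1/2+1/(2k)$.

The proof is in Appendix A.5.

**Discussion.** Small weights do not help in ReLU networks. Multiplying all weights by $\alpha>0$ and the biases of layer $l$ by $\alpha^l$ leaves (1) unchanged. So the lower bounds hold under any positive bound on the weight norms.

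**Comparison to the gradient.** A well-behaved network function does not help either. Place any $n$-layer ReLU network $F$ beside $f_\delta$ and add the outputs. The result computes $F$ on $\mathcal X$ and has the same limit in Lemma 4 (see Appendix A.2). The lower bounds therefore hold among networks computing this one function, with $J$ calculated from the added neurons. If $F$ is affine, a single sample gives the averaged gradient exactly, while LRP-β still has the errors above.

## 6 Analysis of the $\ell_2$-normalized case

Let $U,U'$ be independent averages, each of $m$ i.i.d. attribution maps. The experiments in [1] measure

$$s_{2,m}=\left\|\frac U{\|U\|_2}-\frac{U'}{\|U'\|_2}\right\|_2 .$$

They mostly favor LRP-β over the gradient, and [1] leaves the theory of this statistic open.

**Theorem 9 (Normalized averages).**

1. For any activation and any augmentation distribution, if $\sum_bA_b=1$ almost surely, then
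$$E\,s_{2,m}^2\le\frac{d(L^2+1)}m .$$
2. Let $d\ge3$ and $x\in(0,1]^d$, and consider the brightness augmentation $X(c)=\frac{1+c}2x$. The supremum over relevance conserving ReLU networks of the given architecture satisfies
$$\sup_fE\,s_{2,m}^2\ge\frac{2D^2}{m+3D^2},\qquad D^2=2(d-2)\beta^2\rho^{2n-2}.$$

Hence, for fixed $\beta>0$, the worst-case value of $E\,s_{2,m}^2$ has order $\min\{1,dL^2/m\}$.

The proof is in Appendix A.6. Normalization thus preserves weight independence, at the price of a factor $\sqrt d$ in the error. For $\beta=0$, part 1 gives $2d/m$ at every depth.

**Comparison to the gradient.** Under the same augmentation, $c=2X_3/x_3-1$ is affine in the input. For $m\ge2$, take a ReLU network computing $X_1+B\min\{c_+,1/m\}$.

With probability $p=(1-1/m)^m\in[1/4,1/e]$, no sample has $c<1/m$. The normalized average of the squared gradient is then the unit vector $e_1$. Otherwise it tends to $e_3$ as $B\to\infty$. The same holds for gradient times input. Therefore $E\,s_{2,m}^2\to4p(1-p)\ge3/4$, and these two methods admit no weight-independent bound that tends to zero.

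## 7 Conclusion

We have determined how far the LRP-β guarantee of [1] can be improved by better analysis or better sampling. The base of the exponential in depth drops from $2+2\beta$ to $1+2\beta$, and no further. The rate improves to $m^{-1/2-1/(2k)}$, and no further. In the worst case, the faster rate starts only after a number of augmentations that is exponential in the depth.

The lower bounds concern worst-case weights, and a trained network may converge much faster. They do not cover adaptive or nonlinear estimators, unbounded Gaussian noise, or LRP-γ. For very narrow networks, the gap between $J$ and $V$ remains.

## A Technical Appendices

### A.1 Proof of Lemma 3

**Counting pieces.** Parametrize the segment by $t$, and put $K_l=K\prod_{j\le l}(N_j+1)$. We claim that, apart from endpoints, the segment splits into at most $K_l$ open intervals on which all activations of layer $l$ are affine and of constant sign. For $l=0$ this is (A1). On an interval for layer $l-1$, the $N_l$ pre-activations are affine, so they add at most $N_l$ cuts. The claim follows by induction.

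**One column.** Fix a neuron of layer $l$ and an interval for layer $l-1$. The vector $y_+(t)$ of positive contributions is affine there. Its sum is either always zero or always positive. In the second case, let $p(t)$ be $y_+(t)$ divided by its sum.

For $t_0<t<t_1$, the vector $y_+(t)$ is a positive combination of $y_+(t_0)$ and $y_+(t_1)$. So $p(t)$ lies on the segment between $p(t_0)$ and $p(t_1)$. Thus $p$ moves monotonically along a segment in the probability simplex, and its variation is at most $2$, however small the denominator is.

The same argument applies to the negative contributions. The column therefore has variation at most $2\rho$ inside the interval. It jumps by at most $2\rho$ at each endpoint, so its total variation is at most $6\rho K_{l-1}$.

**The product.** Every $M_l$ has $\ell_1$ operator norm at most $\rho$. Changing one factor at a time gives

$$\|A(t)-A(t')\|_1\le\rho^{n-1}\Big(\sum_{l<n}\sum_a\|(M_l(t)-M_l(t'))e_a\|_1+\sum_aq_a\|(M_n(t)-M_n(t'))e_a\|_1\Big).$$

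Hence the variation of $A$ is at most $6L\big(\sum_{l<n}N_lK_{l-1}+K_{n-1}\big)$. Since $N_lK_{l-1}=K_l-K_{l-1}$, this is at most $12LK_{n-1}=12KVL$. ∎

### A.2 Proof of Lemma 4

**The oscillating signal.** For even $w$, define

$$F_w(u)=wu_++2w\sum_{i=1}^{w-1}(-1)^i(u-i/w)_+ .$$

This uses $w$ neurons. It equals $\operatorname{dist}(wu,2\mathbb Z)$ on $[0,1]$, vanishes for $u\le0$, and is negative for $u>1$. Let

$$S=F_{J_{n-2}}\circ\dots\circ F_{J_1}(t/J),\qquad R=J_{n-1}/2,$$

where $t=t(X)$. The function $S$ is an affine read-out of layer $n-2$ of a network with $J_l$ neurons in layer $l$. We call these the *control neurons*.

For $t\in[0,J]$ we have $S=\operatorname{dist}(t/R,2\mathbb Z)$, and so $\cos(\pi RS)=\cos(\pi t)$. For all other $t$ we have $S\le0$.

Choose $\theta_0<\min\{0,\inf_{\mathcal X}S\}$, and put $\theta_j=(j-\frac12)/R$ for $1\le j\le R$. Let $j^*$ be the number of indices $j\ge1$ with $S>\theta_j$, and define $\psi(t)=(-1)^{j^*}$. For $t\notin[0,J]$ we have $j^*=0$. For $t\in[0,J]$ other than half-integers, $j^*$ is the integer nearest to $RS$. So $\psi$ has the stated form.

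**The network.** Write $\xi=X_1-X_2\in(-1,1)$. In layer 1, add two *carriers* $h_1,h_2$ and an auxiliary neuron $h_0$, with pre-activations

$$h_1=1+\delta\xi,\qquad h_2=1-\delta\xi,\qquad h_0=2+\xi .$$

All three are positive. For layers $l\ge2$, define an affine form $\zeta$ in the activations of the preceding layer:

$$\zeta=\tfrac12(h_1-h_2)-\delta(h_0-2)\quad(l=2),\qquad\zeta=\tfrac12(h_1-h_2)\quad(l\ge3).$$

In layers $2,\dots,n-2$, add carriers $h_1,h_2$ with pre-activations $1+\zeta$ and $1-\zeta$. By induction, $\zeta$ always has the value $0$, and these carriers have the value $1$. The form $\zeta$ still supplies contributions of both signs.

Add $\delta^2\xi$ to the pre-activations of the control neurons in layer 1, and add $\zeta$ to those in later layers. The read-out becomes $S_\delta=S+O(\delta^2)$, uniformly on $\mathcal X$.

Layer $n-1$ contains the $2R+2\le N_{n-1}$ neurons

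$$u_{j,\pm}=\big(\pm\varepsilon(-1)^j\zeta+\delta(S_\delta-\theta_j-\delta)\big)_+,\qquad0\le j\le R .$$

Every output of the network is

$$f_\delta=\sum_{j=0}^R\delta^{-j-2}(u_{j,+}-u_{j,-}).$$

Unused neurons get pre-activation $\xi$ in layer 1 or $\zeta$ in later layers, and zero outgoing weights.

Since $\zeta=0$, we have $u_{j,+}=u_{j,-}$, which proves property 1. Every hidden neuron has contributions of both signs, through $\xi$ or $\zeta$. So does the output, because $u_{0,\pm}>0$ on $\mathcal X$ for small $\delta$. This proves property 2.

**The backward pass.** Fix $X\in\mathcal X$ and let $\delta\to0$. All matrices $M_l$ have norm at most $\rho$, so errors $o(1)$ remain $o(1)$ under propagation. Put

$$G=\begin{pmatrix}1+\beta&-\beta\\-\beta&1+\beta\end{pmatrix}.$$

For $j>j^*$ we have $S\le\theta_j$, so $u_{j,\pm}=0$ for small $\delta$. For $j\le j^*$, the contributions to the output are $\pm\delta^{-j-1}(S-\theta_j+o(1))$. The pair $j^*$ therefore dominates both sums in (1). In the limit, $u_{j^*,+}$ receives relevance $1+\beta$ and $u_{j^*,-}$ receives $-\beta$.

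Now consider a neuron $u_{j,\pm}$, or a carrier in a layer $l\ge2$. If its pre-activation contains $+\zeta$, the preceding carriers contribute $\frac12+O(\delta)$ and $-\frac12+O(\delta)$, and all other contributions are $O(\delta)$. Its column thus tends to $Ge_1$ on the carriers and to zero elsewhere. If it contains $-\zeta$, the limit is $Ge_2$.

Suppose $\varepsilon\psi(t)=1$. The carriers of layer $n-2$ then receive the limiting relevance

$$(1+\beta)Ge_1-\beta Ge_2=G^2e_1.$$

If $\varepsilon\psi(t)=-1$, they receive $G^2e_2$. Each of the remaining $n-2$ layers multiplies this vector by $G$. For layer 1, this uses $X_1,X_2>0$.

The matrix $G$ fixes $(1,1)^\top$ and multiplies $(1,-1)^\top$ by $\rho$. Hence the first entries of $G^ne_1$ and $G^ne_2$ are $(1+L)/2$ and $(1-L)/2$. This proves property 3. ∎

A fixed network added in parallel makes contributions $O(1)$ to the output, while those of the pair $j^*$ diverge. It therefore does not change the limit, as claimed in Section 5.

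### A.3 Proof of Theorem 5

**Upper bound.** By Lemma 2, independent sampling gives $E\|\hat A-\bar A\|_2^2\le L^2/m$.

For stratified sampling, let $r=\lfloor m^{1/k}\rfloor$. Divide $[0,1]^k$ into $r^k$ equal cubes, draw one uniform point independently from each, and average. This estimator is unbiased.

Let $c$ be uniform in one cube, and let $c^{(j)}$ be $c$ with coordinate $j$ resampled within that cube. The Efron–Stein inequality and Lemma 2 give

$$E\|A(c)-EA(c)\|_2^2\le\frac12\sum_{j=1}^kE\|A(c)-A(c^{(j)})\|_2^2\le\frac L2\sum_{j=1}^kE\|A(c)-A(c^{(j)})\|_1 .$$

Consider a row of $r$ cubes in direction $j$, and fix the other coordinates. By Lemma 3, the $\ell_1$-differences in this row sum to at most $12KVL$. There are $r^{k-1}$ rows in each direction, so

$$E\|\hat A-\bar A\|_2^2\le r^{-2k}\cdot\frac{kL}2\cdot r^{k-1}\cdot12KVL=\frac{6kKVL^2}{r^{k+1}} .$$

Since $r\ge m^{1/k}/2$, the upper bound follows.

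**Lower bound, step 1: Reduction to a signed measure.** Fix a scheme with finite worst-case error, and write this error as $\eta L/2$. Put $Y_i=Y(X(c_i))$, and define a random signed measure $\Delta$ on $[0,1]^k$ by

$$\Delta(h)=\sum_{i=1}^m\lambda_ih(Y_i)-\int h\,d\nu,\qquad\hat\Delta(\omega)=\Delta\big(y\mapsto e^{\mathrm i\omega\cdot y}\big).$$

For $\omega\in\mathbb R^k$ and $\tau\in\mathbb R$, let $\psi_{\omega,\tau}(y)=\psi(\omega\cdot y-\tau)$. Apply Lemma 4 with $t=\omega\cdot Y-\tau$. By bounded convergence, for every realization of the scheme the error $\hat A_1(f_\delta)-\bar A_1(f_\delta)$ tends to

$$(\lambda_0)_1+\tfrac12\Delta(1)+\varepsilon\tfrac L2\Delta(\psi_{\omega,\tau}).$$

Apply Fatou's lemma to the squares and average over $\varepsilon=\pm1$. The cross term cancels, and we obtain

$$E\,\Delta(\psi_{\omega,\tau})^2\le\eta^2\quad\text{for all }\omega,\tau,\qquad E\,\Delta(1)^2\le\eta^2 . \tag{3}$$

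The second inequality is the case $\omega=0$, $\tau=0$.

**Step 2: The Fourier transform of $\Delta$ cannot be small.** By (A2), there are $v,\theta\in(0,1]$ such that $\nu([0,1]^k\setminus B)\ge\theta$ for every Borel set $B$ of volume at most $v$. Put

$$Q=4(m/v)^{1/k},\qquad\kappa(\omega)=(1+\|\omega\|_2^2)^{-k-1}.$$

Below, $C$ denotes constants depending only on $k$. We claim that every realization satisfies

$$\int\kappa(\omega/Q)\,|\hat\Delta(\omega)|^2\,d\omega\ge\theta^2/C. \tag{4}$$

Fix a smooth probability density $g$ supported in $[-1,1]^k$, so that $|\hat g|^2\le C\kappa$. Define

$$\Omega=\{y\in[-1,2]^k:\|y-Y_i\|_\infty>1/Q\text{ for all }i\},\qquad\varphi=1_\Omega*\big(Q^kg(Q\,\cdot)\big).$$

Then $\varphi\ge0$ and $\varphi(Y_i)=0$ for all $i$. Moreover, $\varphi=1$ on $[0,1]^k$ outside $m$ cubes of side $4/Q$, whose total volume is at most $v$. Hence $|\Delta(\varphi)|\ge\theta$.

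Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity now give

$$\theta^2\le C\Big(\int|\hat1_\Omega(\omega)|\,|\hat g(\omega/Q)|\,|\hat\Delta(\omega)|\,d\omega\Big)^2\le C\operatorname{vol}(\Omega)\int\kappa(\omega/Q)|\hat\Delta(\omega)|^2d\omega .$$

Since $\operatorname{vol}(\Omega)\le3^k$, this proves (4).

**Step 3: Averaging over the networks.** Let $\chi=(1-\psi)/2$ and $\chi_{\omega,\tau}(y)=\chi(\omega\cdot y-\tau)$. By (3), $E\,\Delta(\chi_{\omega,\tau})^2\le\eta^2$. Consider

$$I=\int_{\mathbb R^k}\int_{\mathbb R}\kappa(\omega/Q)\,\Delta(\chi_{\omega,\tau})^2\,d\tau\,d\omega .$$

For fixed $\omega$, the integrand vanishes outside a deterministic $\tau$-interval of length $J+\|\omega\|_1$. Therefore

$$E\,I\le\eta^2\int\kappa(\omega/Q)(J+\|\omega\|_1)\,d\omega\le C\eta^2Q^k(J+Q). \tag{5}$$

On the other hand, Plancherel's identity in $\tau$ gives

$$I=\frac1{2\pi}\int_{\mathbb R}|\hat\chi(s)|^2\int_{\mathbb R^k}\kappa(\omega/Q)\,|\hat\Delta(s\omega)|^2\,d\omega\,ds .$$

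Restrict to $s\in[\pi/2,3\pi/2]\subset[1,5]$. Substitute $\omega\mapsto\omega/s$ and use $\kappa(\omega/(sQ))\ge\kappa(\omega/Q)$. By (4), the inner integral is at least $5^{-k}\theta^2/C$.

Up to finitely many points, $\chi$ is the indicator of the intervals $(2j+\frac12,2j+\frac32)$ for $0\le j<J/2$. Here $J$ is even. On our range of $s$,

$$|\hat\chi(s)|^2=\frac{4\sin^2(s/2)}{s^2}\Big|\sum_{j=0}^{J/2-1}e^{2\mathrm ijs}\Big|^2\ge\frac8{9\pi^2}\Big|\sum_{j=0}^{J/2-1}e^{2\mathrm ijs}\Big|^2 .$$

The squared sum has period $\pi$, and its integral over a period is $\pi J/2$. Thus $I\ge\theta^2J/C$ for every realization. Together with (5), this gives

$$\eta^2\ge\frac{\theta^2}{C}\cdot\frac1{Q^k}\cdot\frac J{J+Q}.$$

Inserting $Q=4(m/v)^{1/k}$ proves the lower bound. ∎

### A.4 Proof of Theorem 7

**Upper bound.** Draw the $c_i$ independently, and put

$$\hat A_b=\frac12+\frac1{m+\sqrt m}\sum_{i=1}^m\Big(A_b(f,X(c_i))-\frac12\Big).$$

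By Lemma 2, variance plus squared bias equals

$$\frac{m\operatorname{Var}A_b+m(\bar A_b-\frac12)^2}{(m+\sqrt m)^2}=\frac{E(A_b-\frac12)^2}{(1+\sqrt m)^2}\le\frac{L^2}{4(1+\sqrt m)^2}.$$

**Lower bound.** We use $\eta$, $\Delta$ and (3) from Appendix A.3. Fix a realization of the scheme, and let $\Lambda=\sum_{i=1}^m\lambda_i$.

Put $a=(J-2)/k$. Draw $\omega',\omega''$ uniformly from $[0,a]^k$ and $\phi$ uniformly from $[-1,1]$, all independently. Set $\omega=\omega'-\omega''$, and choose $\tau$ so that

$$\omega\cdot y-\tau=\omega\cdot\big(y-(\tfrac12,\dots,\tfrac12)\big)+\tfrac J2+\phi .$$

This lies in $[0,J]$ for all $y\in[0,1]^k$. On that interval, $\psi$ agrees almost everywhere with the periodic square wave. Its Fourier series is $\sum_{j\text{ odd}}b_je^{\mathrm i\pi jt}$, with $\sum_j|b_j|^2=1$. Parseval's identity in $\phi$ gives

$$E_{\omega,\phi}\,\Delta(\psi_{\omega,\tau})^2=\sum_{j\text{ odd}}|b_j|^2\,E_\omega\Big|\sum_{i=1}^m\lambda_ie^{\mathrm i\pi j\omega\cdot Y_i}-\hat\nu(\pi j\omega)\Big|^2 .$$

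By Known Result 6, the sum over $i$ has mean square at least $\Lambda^2/m$ for every $j$. The density of $\omega$ is at most $a^{-k}$, so Plancherel's identity gives

$$E_\omega|\hat\nu(\pi j\omega)|^2\le\frac{(2\pi)^k\,\Gamma}{(a\pi|j|)^k}\le\frac1{m_*}.$$

The triangle inequality now yields

$$\big(E_{\omega,\phi}\,\Delta(\psi_{\omega,\tau})^2\big)^{1/2}\ge\frac{|\Lambda|}{\sqrt m}-\frac1{\sqrt{m_*}} .$$

Take the expectation over the scheme. By (3) and Jensen's inequality, the left side becomes at most $\eta$. Since $\Delta(1)=\Lambda-1$, (3) also gives $E|\Lambda|\ge1-\eta$. Hence

$$\eta\ge\frac{1-\eta}{\sqrt m}-\frac1{\sqrt{m_*}},\qquad\text{that is,}\qquad\eta\ge\frac{1-\sqrt{m/m_*}}{1+\sqrt m}.\qquad∎$$

### A.5 Proof of Corollary 8

**Lower bounds.** For all three activations, $\sigma(u)-u_+$ is bounded. Take a network $f_\delta$ from Lemma 4 and replace the ReLU by $\sigma$. Multiply the first-layer weights and all biases by $\alpha$, and let $\alpha\to\infty$.

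By induction over the layers, all contributions divided by $\alpha$ converge to those of $f_\delta$. By property 2 of Lemma 4, the limiting denominators in (1) are nonzero. So the attribution maps converge pointwise and boundedly to that of $f_\delta$.

By Fatou's lemma, an error bound valid for all $\sigma$-networks is then valid for $f_\delta$. Thus (3) holds, and both lower bounds follow as before.

**Upper bounds.** Lemma 2 holds for every activation, so only Lemma 3 needs a replacement.

**Known Result 10 (Uniform monotonicity [18], [19, Chapter 3]).** The real field with $\exp$ and $\operatorname{erf}$ is o-minimal. Consequently, for every family of functions $[0,1]\to\mathbb R$ definable in it, there is a number $P$ with this property: for each member, $[0,1]$ splits into at most $P$ open intervals and their endpoints, and the member is monotone on each interval.

The functions $t\mapsto A_b(f,(1-t)X+tX')$ form a definable family. Its parameters are the weights, the biases, $\beta$, $q$, $X$ and $X'$. By Lemma 2, each member has variation at most $3PL$.

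Sum over the $d$ components and the $K$ intervals of (A1), allowing a jump of at most $2L$ in $\ell_1$ at each endpoint. The variation is at most $K(3Pd+4)L$. The proof in Appendix A.3 applies with this bound. ∎

### A.6 Proof of Theorem 9

**Part 1.** The entries of $U$ and of $U'$ sum to one, so both norms are at least $d^{-1/2}$. The identity

$$\|U-U'\|_2^2=(\|U\|_2-\|U'\|_2)^2+\|U\|_2\|U'\|_2\,s_{2,m}^2$$

gives $s_{2,m}^2\le d\,\|U-U'\|_2^2$. By Lemma 2,

$$E\|U-U'\|_2^2\le\frac2mE\|A\|_2^2\le\frac{L^2+1}m.$$

**Part 2.** Use the network of Appendix A.2 with $\varepsilon=1$ and $t(X)=2X_3/x_3-1=c$. Then $\psi(c)$ is a fair random sign. Replace the first carrier of layer 1 by

$$h_1=1+\delta\Big(\beta\frac{X_1}{x_1}-\frac{X_2}{x_2}+\frac1{d-2}\sum_{b\ge3}\frac{X_b}{x_b}\Big),$$

and define $h_2$ by exchanging pixels 1 and 2. In layer 2, take $\zeta=\frac12(h_1-h_2)$.

On augmented images all ratios $X_b/x_b$ agree, so again $\zeta=0$. Every neuron still has contributions of both signs, so relevance is conserved.

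As before, the carriers of layer 1 receive the limiting relevances $\frac12(1\pm\rho^{n-1}\psi(c))$. Their columns are now $u\pm\beta(e_1-e_2)$, where $u$ is the uniform probability vector on pixels $3,\dots,d$. Therefore

$$A(f_\delta,X(c))\to u+\beta\rho^{n-1}\psi(c)\,(e_1-e_2).$$

The statistic $s_{2,m}$ is bounded, and it is continuous at pairs of nonzero vectors. It thus suffices to prove the bound for this limit.

Let $\bar\psi$ be the mean of $m$ independent fair signs. The coordinate of $U/\|U\|_2$ along $(e_1-e_2)/\sqrt2$ is $D\bar\psi/\sqrt{1+D^2\bar\psi^2}$, which has mean zero. Put $Z=D^2\bar\psi^2$, so that $EZ=D^2/m$ and $EZ^2\le3D^4/m^2$. The claim is trivial for $D=0$. For $D>0$, independence of $U,U'$ and the Cauchy–Schwarz inequality give

$$E\,s_{2,m}^2\ge2E\frac Z{1+Z}\ge\frac{2(EZ)^2}{EZ+EZ^2}\ge\frac{2D^2}{m+3D^2}.\qquad∎$$
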